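# Testing Performance of MAML: A Short Proof by Restarting after the First Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-agnostic meta-learning (MAML) adapts a learnt initialization to a new task by a few gradient steps. Zhou et al. [2021] bounded the excess risk of the adapted model for smooth, Lipschitz and possibly non-convex losses. We give a short, self-contained proof of their theorem. Standard proofs of such bounds run gradient descent on two datasets, control the distance between the runs, and convert that distance into a generalization bound. We replace these stages by one induction on the generalization gap itself. After one step, the parameter is close to a point that does not depend on a given sample, and we treat that point as a new initialization. The argument gives both inequalities of the theorem under the original assumptions, with smaller constants. It also gives the accompanying first-order guarantee.

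## 1 INTRODUCTION

Meta learning uses past tasks to make a new task learnable from few samples. MAML [Finn et al., 2017] does so by learning an initialization $\theta^*$, from which it takes $q$ gradient steps on the $K$ samples of the new task. The main theorem of Zhou et al. [2021] bounds the resulting excess risk by two terms. The first has order $\rho^q/K$ and measures over-fitting. The second is proportional to the squared distance from $\theta^*$ to the optimal parameter of the task.

The difficulty lies in the first term, because every step reuses the same samples. The usual remedy is algorithmic stability, which compares the algorithm with a second run on modified data. We ask *whether the over-fitting term can be bounded directly, without first proving a stability result.*

**Contributions.** Our main contribution is such a direct proof. We claim the bound for all initializations at once and induct on $q$. Removing one sample's gradient from the first step moves the parameter by at most $\alpha G/K$, where $\alpha$ is the learning rate and $G$ is the Lipschitz constant of the loss. The resulting point does not depend on that sample, so the induction hypothesis handles all remaining steps. The second term of the theorem needs only the quadratic upper bound for smooth functions.

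The same induction proves the first-order guarantee of Zhou et al. and their corollary for task-dependent initializations. An example shows that it loses at most a factor of two as $K\to\infty$.

## 2 RELATED WORK

The link between stability and generalization that is used for gradient methods is due to Bousquet and Elisseeff [2002]. Hardt et al. [2016] applied it to stochastic gradient descent. They coupled runs on datasets that differ in one sample, using the fact that a gradient step on an $L$-smooth function is $(1+\alpha L)$-Lipschitz. Nikolakakis et al. [2022, Appendix D] carry out this *replace-one* argument for full-batch descent on non-convex losses. Stability analyses of meta learning include Al-Shedivat et al. [2021] and Fallah et al. [2021].

The closest argument to ours is the *leave-one-out* analysis of Schliserman and Koren [2022] for convex losses. Taheri and Thrampoulidis [2023] use a similar analysis for neural networks. It deletes one term from the empirical risk while keeping the factor $1/K$. We borrow this deletion, as well as the expansion factor of Hardt et al. Passing a one-step error through the remaining steps is also a classical idea, known in numerical analysis as Lady Windermere's fan [Hairer et al., 1993].

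Our contribution is the arrangement of these ingredients as one induction over initializations, which we have not found in earlier work. Sec. 4.2 compares the arguments.

## 3 THEORETICAL ANALYSIS OF MAML

We fix the setting and then state the results. All proofs are in the appendices.

### 3.1 FORMULATION

A task $T\sim\mathcal T$ is a distribution over samples $z=(x,y)$. Its training set $D_T=(z_1,\dots,z_K)$ consists of independent draws from $T$. For a model $f$, a loss $\ell$ and a parameter $\theta\in\mathbb R^d$, write

$$\ell_i(\theta)=\ell(f(\theta,x_i),y_i),\qquad \mathcal L_{D_T}(\theta)=\frac1K\sum_{i=1}^K\ell_i(\theta),\qquad \mathcal L(\theta)=\mathbb E_{(x,y)\sim T}\,\ell(f(\theta,x),y).$$

Let $\theta_T^*$ minimize $\mathcal L$ over $\mathbb R^d$. The initialization $\theta^*$ is learnt before the test task is drawn and is treated as fixed. With a learning rate $\alpha>0$, the adaptation step and the adapted parameter are

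$$\Phi(\theta)=\theta-\alpha\nabla\mathcal L_{D_T}(\theta),\qquad \theta_T^q=\Phi^q(\theta^*),$$

where $\Phi^q$ is the $q$-fold composition. The excess risk and the expected population gradient are

$$\mathsf{ER}(\theta_T^q)=\mathbb E_T\mathbb E_{D_T}\big[\mathcal L(\theta_T^q)-\mathcal L(\theta_T^*)\big],\qquad \mathsf{EPG}(\theta_T^q)=\mathbb E_T\big\|\mathbb E_{D_T}\nabla\mathcal L(\theta_T^q)\big\|^2.$$

Norms are Euclidean. As these definitions presuppose, $\mathcal L$ is finite and all quantities are measurable.

### 3.2 TESTING PERFORMANCE ANALYSIS

**Definition 1.** *A map $g$ is $G$-Lipschitz if $\|g(u)-g(v)\|\le G\|u-v\|$ for all $u,v$. A differentiable function is $L$-smooth if its gradient is $L$-Lipschitz.*

The following is Theorem 1 of Zhou et al. [2021], who denote the smoothness constant by both $L_s$ and $L$.

**Theorem 1 (Testing Performance).** *Let $\theta\mapsto\ell(f(\theta,x),y)$ be $G$-Lipschitz and $L$-smooth for every $(x,y)$. Let $\alpha\le1/L$ and $\rho=1+2\alpha L$. Then for every integer $q\ge0$,*

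$$\begin{aligned}
\mathsf{ER}(\theta_T^q)&\overset{(a)}{\le}\frac{2G^2(\rho^q-1)}{KL}+\mathbb E_T\mathbb E_{D_T}\big[\mathcal L_{D_T}(\theta_T^q)-\mathcal L(\theta_T^*)\big]\\
&\overset{(b)}{\le}\frac{2G^2(\rho^q-1)}{KL}+\frac1{2\alpha}\,\mathbb E_T\|\theta^*-\theta_T^*\|^2.
\end{aligned}$$

The proof is in Appendix A.1. With $r=1+\alpha L$, it shows for each task separately that

$$\mathbb E_{D_T}\big[\mathcal L(\theta_T^q)-\mathcal L_{D_T}(\theta_T^q)\big]\le\frac{2G^2(r^q-1)}{KL},\tag{1}$$

$$\mathbb E_{D_T}\big[\mathcal L_{D_T}(\theta_T^q)-\mathcal L(\theta_T^*)\big]\le\frac L2\|\theta^*-\theta_T^*\|^2.\tag{2}$$

These strengthen (a) and (b) respectively, since $r\le\rho$ and $L\le1/\alpha$. Moreover, (1) holds for every $\alpha>0$, and (2) holds for every $\alpha\le2/L$.

Applying the induction behind (1) to a directional derivative of the loss gives Theorem 2 of Zhou et al.

**Theorem 2 (First-order Optimality).** *Under the assumptions of Theorem 1,*

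$$\mathsf{EPG}(\theta_T^q)\le\frac{8G^2(\rho^q-1)^2}{K^2}+2\,\mathbb E_T\mathbb E_{D_T}\big\|\nabla\mathcal L_{D_T}(\theta_T^q)\big\|^2.$$

The proof is in Appendix A.2.

## 4 EXTENSION AND DISCUSSION

### 4.1 TASK SIMILARITY AWARE MAML

Zhou et al. also learn several initializations $\theta_1^*,\dots,\theta_m^*$, together with a rule $\mathcal A$ that assigns one of them to each task. Their Corollary 1 reads as follows.

**Corollary 1.** *Suppose that adaptation starts from $\bar\theta_T^*=\mathcal A(\{\theta_j^*\}_{j=1}^m,T)$. Then Theorems 1 and 2 hold with $\bar\theta_T^*$ in place of $\theta^*$.*

The proof is in Appendix B.1. As the notation indicates, the assignment is a function of the task. We make no claim for a rule that selects the initialization using the adaptation set $D_T$ itself.

### 4.2 DISCUSSION

**Comparison with earlier proofs.** Zhou et al. defer their proof to a supplementary file, which was not available to us. We therefore compare with the two shortest routes to (a) that we can assemble from the literature of Sec. 2.

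Both routes define a second gradient descent sequence on a modified dataset. They derive a recursion $\delta_{t+1}\le r\delta_t+c\alpha G/K$ for its distance to the first sequence, with $c=2$ for replacement and $c=1$ for deletion. They solve the recursion and then prove that a small $\delta_q$ implies a small generalization gap. Either route can yield the constant in (1), so we do not claim that constant as new.

Table 1: Components of a self-contained proof of (a).

| Component | Replace-one | Leave-one-out | This paper |
|---|---|---|---|
| Fresh sample and exchange identity | yes | no | no |
| Second gradient descent sequence | yes | yes | no |
| Bound on the distance between two sequences | yes | yes | no |
| Separate passage from stability to generalization | yes | yes | no |
| Induction on the number of steps | yes | yes | yes |

In place of the removed components, our proof uses one auxiliary point and the fact that Lipschitz constants multiply under composition. The saving over the leave-one-out route is the smaller of the two, and the arguments are related: if our induction is unrolled, its auxiliary points are the leave-one-out iterates. Claiming the bound for all initializations makes it unnecessary to define that sequence or to track its distance from $\theta_T^t$.

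**Sharpness.** Fix $q,\alpha,G,L$ and $\varepsilon\in(0,G)$. Appendix B.2 gives a one-dimensional task for which the left side of (1) equals

$$\frac{(G-\varepsilon)^2(r^q-1)}{KL}+O(K^{-3/2}).\tag{3}$$

Thus the coefficient of $1/K$ in (1) is optimal up to a factor of two.

## 5 CONCLUSION

The testing performance theorem of Zhou et al. follows from two observations. First, one adaptation step ends within $\alpha G/K$ of an initialization that does not depend on a given sample. Second, adaptation never increases the training loss. The first gives inequality (a) by induction, and the second gives inequality (b) by smoothness.

## A PROOFS OF THE RESULTS IN SEC. 3

Fix a task $T$. The assumptions give $\|\nabla\ell_i\|\le G$, so we may differentiate under the expectation, and both $\mathcal L_{D_T}$ and $\mathcal L$ are $G$-Lipschitz and $L$-smooth. In particular, $\Phi$ is $r$-Lipschitz for every dataset, where $r=1+\alpha L$. Each step has length at most $\alpha G$, so all expectations over samples below are finite.

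### A.1 PROOF OF THEOREM 1

**Proof of (1).** Fix an index $i$ and all samples other than $z_i$. Let $\mathbb E_i$ denote expectation over $z_i$. The function $h=\mathcal L-\ell_i$ is $M$-Lipschitz with $M=2G$, and $\mathbb E_i\,h(\theta)=0$ for each fixed $\theta$. Both $h$ and $\Phi$ depend on $z_i$. We show by induction on $q$ that

$$\mathbb E_i\,h(\Phi^q(\theta))\le\frac{MG}{KL}\,(r^q-1)\qquad\text{for every }\theta\in\mathbb R^d.\tag{4}$$

For $q=0$ both sides vanish. Assume (4) for $q$, and take any $\theta$. The point

$$\theta'=\theta-\frac\alpha K\sum_{j\ne i}\nabla\ell_j(\theta)$$

does not depend on $z_i$, so (4) applies to it. It lies within $\alpha G/K$ of $\Phi(\theta)$, and $h\circ\Phi^q$ is $Mr^q$-Lipschitz for every $z_i$. Hence

$$\mathbb E_i\,h\big(\Phi^q(\Phi(\theta))\big)\le\mathbb E_i\,h(\Phi^q(\theta'))+Mr^q\,\frac{\alpha G}K\le\frac{MG}{KL}\big(r^q-1+\alpha Lr^q\big)=\frac{MG}{KL}\,(r^{q+1}-1).$$

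This proves (4). Setting $\theta=\theta^*$, integrating over the other samples and averaging over $i$ gives (1).

**Proof of (2).** Every $L$-smooth function $g$ satisfies the standard bound [Nesterov, 2004]

$$g(v)-g(u)-\langle\nabla g(u),v-u\rangle=\int_0^1\big\langle\nabla g(u+s(v-u))-\nabla g(u),\,v-u\big\rangle\,ds\le\frac L2\|v-u\|^2.\tag{5}$$

For $g=\mathcal L_{D_T}$ and $v=\Phi(u)$, this gives $g(v)\le g(u)-\alpha(1-\alpha L/2)\|\nabla g(u)\|^2\le g(u)$. So no step increases the training loss, and

$$\mathbb E_{D_T}\mathcal L_{D_T}(\theta_T^q)\le\mathbb E_{D_T}\mathcal L_{D_T}(\theta^*)=\mathcal L(\theta^*)\le\mathcal L(\theta_T^*)+\frac L2\|\theta^*-\theta_T^*\|^2.$$

The last inequality is (5) for $g=\mathcal L$ at the minimizer $u=\theta_T^*$, where the gradient vanishes. This proves (2).

Finally, add $\mathbb E_{D_T}[\mathcal L_{D_T}(\theta_T^q)-\mathcal L(\theta_T^*)]$ to both sides of (1), use $r\le\rho$, and average over $T$ to obtain (a). Average (2) over $T$ and use $L\le1/\alpha$ to obtain (b). ∎

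### A.2 PROOF OF THEOREM 2

The proof of (4) used only that $h$ is $M$-Lipschitz and has mean zero at each fixed point. For a fixed unit vector $v$, the function $h=\langle v,\nabla\mathcal L-\nabla\ell_i\rangle$ has these properties with $M=2L$. Apply (4) at $\theta^*$, integrate over the other samples, average over $i$, and take the supremum over $v$. This gives

$$\big\|\mathbb E_{D_T}[\nabla\mathcal L(\theta_T^q)-\nabla\mathcal L_{D_T}(\theta_T^q)]\big\|\le\frac{2G(r^q-1)}K.$$

By $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ and Jensen's inequality,

$$\big\|\mathbb E_{D_T}\nabla\mathcal L(\theta_T^q)\big\|^2\le\frac{8G^2(r^q-1)^2}{K^2}+2\,\mathbb E_{D_T}\big\|\nabla\mathcal L_{D_T}(\theta_T^q)\big\|^2.$$

Use $1\le r\le\rho$ and average over $T$. ∎

## B PROOFS OF THE RESULTS IN SEC. 4

### B.1 PROOF OF COROLLARY 1

Appendix A works with a fixed task and an arbitrary fixed initial point until the final average over $T$. For each $T$, take that point to be $\bar\theta_T^*$. ∎

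### B.2 PROOF OF (3)

Let $d=1$, $\theta^*=0$ and $c=G-\varepsilon$. Let $z$ be uniform on $\{-1,1\}$, with loss

$$\frac{\varepsilon^2}L\cos\frac{L\theta}\varepsilon-cz\theta.$$

This loss is $G$-Lipschitz and $L$-smooth, and its population risk attains its minimum. With $s=\frac1K\sum_i z_i$, we have

$$\mathcal L(\theta)-\mathcal L_{D_T}(\theta)=cs\theta,\qquad \Phi(\theta)=\theta+\alpha\varepsilon\sin(L\theta/\varepsilon)+\alpha cs.$$

Hence $\theta_T^t=\psi_t(s)$ for smooth functions $\psi_t$ that do not depend on $K$. They satisfy $\psi_0\equiv0$, $\psi_t(0)=0$ and $\psi_{t+1}'(0)=r\psi_t'(0)+\alpha c$. Therefore $\psi_q'(0)=c(r^q-1)/L$. By Taylor's theorem on $[-1,1]$, the left side of (1) is

$$c\,\mathbb E[s\,\psi_q(s)]=\frac{c^2(r^q-1)}L\,\mathbb Es^2+O(\mathbb E|s|^3).$$

Since $\mathbb Es^2=1/K$ and $\mathbb E|s|^3\le(\mathbb Es^4)^{3/4}\le(3/K^2)^{3/4}$, this is (3). ∎
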